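# Optimal Posterior Value Functions: Hindsight Baselines with Horizon-Free Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior value function is an unbiased policy gradient baseline obtained by inferring a hidden variable from the completed episode. Such baselines are known to do no worse than the state value function, but how much better they can do depends on the hidden variable. We determine the smallest noise that any choice leaves in the advantage estimator, up to a factor of 4 that is sharp for our formula. We then prove that, when the return lies in an interval of length $\Delta$, suitable posterior value functions make the variances of the advantage estimators sum to at most $12\Delta^2$ over the whole episode, whatever its length. For horizon $T$, the worst-case sum has order $T$ for the posterior value functions of Nota et al. (2021). It has order $\sqrt T$ for the best action-independent baseline, a class that includes counterfactual and quantile credit assignment. Corresponding bounds hold for the policy gradient estimator, and a convex quadratic program computes a nearly optimal hidden variable.

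## 1. Introduction

A reinforcement learning (RL) agent judges an action by comparing the rewards that followed it with a *baseline*. Those rewards mostly reflect other things: chance events in the environment and the agent's own later decisions. A baseline computed in hindsight can subtract some of this luck, provided that it does not also subtract the effect of the action.

Suppose that you narrowly lose a long board game. Any one of your moves changed your chance of winning only slightly, yet an agent using a standard baseline charges almost the entire surprise of the defeat to each early move. It would do better to ask how the rest of the game tended to go, and to compare each move with the alternatives under similar fortune. But many accounts of "similar fortune" fit the same observations, and the agent must pick one.

Nota et al. (2021) formalized such accounts as hidden components of the state. They proved that the resulting *posterior value function* is unbiased and never has more variance than the corresponding state value function. Their theorems do not guarantee any positive reduction, nor do they identify the best account.

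We address both points. We give a lower bound that holds for every hidden variable, and we construct one that meets it within a factor of 4. Its advantage estimator never has more variance than that of quantile credit assignment (Mesnard et al., 2023). Our main result, Theorem 4, keeps the unbiasedness and the per-timestep gradient guarantee of Nota et al. and adds a bound on the summed variance that does not depend on the horizon. Theorem 5 shows that neither earlier approach admits such a bound.

## 2. Background and Notation

We consider an episodic partially observable Markov decision process (POMDP) with observations $O_t$, actions $A_t$, and rewards $R_t$. The partial history is $H_t=(O_0,A_0,R_0,\dots,O_t)$, the complete history is $H$, and the return is $G_t=\sum_{k\ge t}R_k$. The policy $\pi_\theta$ may depend on $H_t$. When discussing the baselines of Nota et al., we take it to depend only on $O_t$, as they do.

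We assume that the action set is finite, that observations and rewards take countably many values, that rewards are bounded, and that the episode length has a finite second moment. If $G_0$ is bounded, $\Delta$ denotes the length of an interval containing it.

### 2.1. Policy Gradients and Their Variance

Let $\psi_t=\nabla_\theta\ln\pi_\theta(H_t,A_t)$, with $\psi_t=0$ after termination, and assume $\|\psi_t\|\le\Psi$. The gradient of $J(\theta)=\mathbb E[G_0]$ is $\sum_t\mathbb E[G_t\psi_t]$ (Sutton et al., 1999). A baseline $B_t$ replaces $G_t$ by the *advantage estimator* $G_t-B_t$. The variance of a vector means the trace of its covariance matrix.

The *prior value function* is $v(H_t)=\mathbb E[G_t\mid H_t]$. A square-integrable baseline is *action-independent* if it is independent of $A_t$ given $H_t$.

### 2.2. Hindsight Variables

A *hindsight variable* for time $t$ is a random variable $Z$, defined jointly with $H$, that is independent of $A_t$ given $H_t$. Its conditional law given $H$ is the *hindsight model*. Its *latent value* and *posterior value function* are

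$$V=\mathbb E[G_t\mid H_t,Z],\qquad u=\mathbb E[V\mid H].\tag{1}$$

This level of generality follows Mesnard et al. (2021). Nota et al. take $Z$ to be the hidden state of the true POMDP, or of an *equivalent* POMDP, meaning one with the same observable dynamics. Counterfactual credit assignment takes $Z$ to be a function of $H$, so that $u=V$. In general, $Z$ may also account for the agent's later random choices. In a problem with one decision, every hindsight variable is the hidden state of an equivalent POMDP.

Conditional independence gives

$$\mathbb E[u\mid H_t,A_t]=\mathbb E[V\mid H_t,A_t]=v(H_t).\tag{2}$$

Thus $G_t-u$ has mean zero and $\mathbb E[u\psi_t]=\mathbb E[V\psi_t]=0$. Conditioning on $H$ then gives

$$\operatorname{Var}\big((G_t-u)\psi_t\big)\le\operatorname{Var}\big((G_t-V)\psi_t\big).\tag{3}$$

For hidden states, these facts are Theorems 2 and 3 of Nota et al.

### 2.3. Quantiles and Isotonic Regression

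Let $\mathcal M$ be the closed convex cone of nondecreasing functions in $L^2(0,1)$. Write $f\preceq g$ if $\langle\varphi,f\rangle\le\langle\varphi,g\rangle$ for all $\varphi\in\mathcal M$. Equivalently, $\int_0^pf\ge\int_0^pg$ for all $p$, with equality at $p=1$. These relations can be added and multiplied by nonnegative numbers.

Let $\Pi$ be the projection onto $\mathcal M$, also called *isotonic regression*. We use three standard facts.

**(F1)** The primitive of $\Pi f$ is the greatest convex minorant of the primitive of $f$ (Barlow et al., 1972; Natile & Savaré, 2009). Hence $f\preceq\Pi f$, and $f\preceq g\in\mathcal M$ implies $\Pi f\preceq g$. As a projection onto a cone, $\Pi$ is nonexpansive and satisfies
$$\langle\Pi f,f-\Pi f\rangle=0,\qquad \|\Pi f\|=\max_{\varphi\in\mathcal M,\ \|\varphi\|\le1}\langle\varphi,f\rangle .$$

**(F2)** If $X$ has quantile function $f\in\mathcal M$ and $U$ is uniform on $(0,1)$, then $\mathbb E[\varphi(U)X]\le\langle\varphi,f\rangle$ for all $\varphi\in\mathcal M$, under any joint law. This is the rearrangement inequality.

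**(F3)** For $f,g\in\mathcal M$, we have $f\preceq g$ exactly when $f(U)$ is below $g(U)$ in the *convex order*, meaning that $\mathbb E\,c(f(U))\le\mathbb E\,c(g(U))$ for all convex $c$ (Shaked & Shanthikumar, 2007, Theorem 3.A.5).

Fix a partial history $h$ of positive probability, condition on $H_t=h$, and discard actions of probability zero. Write $G=G_t$, $A=A_t$, and $\pi_a=\Pr(A=a)$. Let $F_a$ and $y_a$ be the distribution function and quantile function of $G$ given $A=a$.

The *rank* $U$ is drawn uniformly from $(F_A(G-),F_A(G))$ using fresh randomness. It is uniform, it is independent of $A$, and $G=y_A(U)$. The rank is therefore a hindsight variable. Its latent value is $w(U)$, where

$$w=\sum_a\pi_ay_a .$$

This is the *quantile baseline* of Mesnard et al. (2023), with ties broken at random.

## 3. The Isotonic Posterior Value Function

After action $a$, the quantile baseline leaves the residual $y_a-w$. The part of this residual that limits a posterior value function turns out to be its isotonic regression,

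$$\ell_a=\Pi(y_a-w).$$

The mean of $\ell_a$ is the true advantage $\alpha_a=\mathbb E[G\mid A=a]-v(h)$. Averaging over both $H_t$ and $A_t$, define

$$C_t=\mathbb E[\alpha_A^2],\qquad L_t=\mathbb E\|\ell_A-\alpha_A\|^2,\qquad W_t=\mathbb E\|y_A-w\|^2 .$$

Here $C_t$ is the variance of the true advantage. We call any variance in excess of $C_t$ *noise*.

**Theorem 1.** *Every posterior value function $u$ satisfies*
$$\operatorname{Var}(G_t-u)\ge C_t+L_t .$$
*Every action-independent baseline $B$ satisfies $\operatorname{Var}(G_t-B)\ge W_t$, with equality for the quantile baseline.*

*Proof.* Given in Appendix A. □

Approaching the first bound involves a circularity. To shape its posterior, we must make $Z$ a noisy version of the rank. This makes $Z$ less informative and changes the latent values that the posterior averages. We resolve the circularity with a fixed point, and call the result the *isotonic posterior value function*.

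**Theorem 2.** *For every $t$ there is a posterior value function $u_t^*$ such that*
$$\operatorname{Var}(G_t-u_t^*)\le\min\{C_t+4L_t,\ W_t\}.$$
*Given $(H_t,A_t)$, the baseline $u_t^*$ is a nondecreasing 1-Lipschitz function of $G_t$, and $G_t-u_t^*$ is below $G_t-v(H_t)$ in the convex order.*

*Proof.* Given in Appendix B. □

The least achievable noise thus lies between $L_t$ and $4L_t$. Section 4.2 shows that both constants are sharp.

### 3.1. Comparison to the Quantile Baseline

An example shows why a noisy hidden variable helps. A driver picks one of two routes with equal probability and receives reward 1 for arriving on time. The success probabilities are $\frac12\pm\delta$. The advantage estimator has variance $1/4$ with the prior value function and $\delta/2$ with the quantile baseline.

Now let $Z$ be `Clear` or `Congested`, with equal probability. The better route always succeeds when $Z$ is `Clear`, and otherwise succeeds with probability $2\delta$. The worse route always fails when $Z$ is `Congested`, and otherwise fails with probability $2\delta$. The latent values are $1-\delta$ and $\delta$.

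On the better route, $u=\delta$ after a failure and $u=(1-\delta+2\delta^2)/(1+2\delta)$ after a success. The worse route is symmetric, so

$$\operatorname{Var}(G-u)=\frac{\delta^2(5-6\delta)}{1+2\delta}\le5\delta^2 .$$

The variance is now quadratic in the effect of the action, whereas for the quantile baseline it is linear.

### 3.2. Variance over an Episode

This quadratic behavior is general, and it allows us to sum over time. Let $\eta(s)=-s\ln s-(1-s)\ln(1-s)$, and define

$$\mathcal E=\left(\int_{\mathbb R}\sqrt{\eta\big(\Pr(G_0>x)\big)}\,dx\right)^2 .$$

This quantity depends only on the law of $G_0$. It is finite whenever $G_0$ has a finite moment of order greater than two, and it is at most $\Delta^2\ln2$ when $G_0$ is bounded.

**Theorem 3.** *The isotonic posterior value functions satisfy*
$$\sum_{t=0}^\infty\operatorname{Var}(G_t-u_t^*)\le16\,\mathcal E\le12\Delta^2 .$$

*Proof.* Given in Appendix C. □

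The bound does not involve the horizon, the numbers of states and actions, or the smallest action probability.

## 4. The Optimal Posterior Policy Gradient Estimator

Gradient variance weights each residual by $\|\psi_t\|^2$, so the best hindsight variable for the gradient can differ from the best one for the advantage. Our main result covers this weighted problem.

**Theorem 4 (Horizon-free posterior policy gradient).** *There are posterior value functions $u_t^\circ$ with the following properties.*

1. *They are unbiased: $\nabla J(\theta)=\mathbb E\big[\sum_t(G_t-u_t^\circ)\psi_t\big]$.*
2. *If $B_t$ is the posterior value function or the latent value of any hindsight variable for time $t$, then*
$$\operatorname{Var}\big((G_t-u_t^\circ)\psi_t\big)\le\operatorname{Var}\big((G_t-B_t)\psi_t\big).$$
3. *Their variances satisfy*
$$\sum_{t=0}^\infty\operatorname{Var}\big((G_t-u_t^\circ)\psi_t\big)\le16\Psi^2\mathcal E\le12\Psi^2\Delta^2 .$$

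*Proof.* Given in Appendix D. □

Part 2 covers the state and posterior value functions of every equivalent POMDP, the prior value function, and the counterfactual and quantile baselines. The baseline $u^*$, which does not use the scores, has gradient guarantees of its own.

**Corollary 1.** *The covariance matrix of $(G_t-u_t^*)\psi_t$ is at most that of $(G_t-v(H_t))\psi_t$ in the positive semidefinite order. If the largest eigenvalue of $\sum_t\psi_t\psi_t^\top$ is almost surely at most $\Lambda$, then*
$$\operatorname{Var}\Big(\sum_t(G_t-u_t^*)\psi_t\Big)\le16\Lambda\mathcal E\le12\Lambda\Delta^2 .$$

*Proof.* The two estimators in the first claim have equal means, and Theorem 2 orders their second moments given $(H_t,A_t)$. For the second claim, combine Theorem 3 with $\|\sum_tx_t\psi_t\|^2\le\Lambda\sum_tx_t^2$. □

### 4.1. Comparison to Earlier Baselines

In the *voting environment*, the agent casts $T$ votes $A_t\in\{-1,1\}$, where $T$ is odd. It observes the time and the running tally. Its only reward is 1 at the end if the tally is positive. Take $\pi_\theta(H_t,a)\propto e^{\theta_ta}$ at $\theta=0\in\mathbb R^T$, so that $\Delta=\Psi=\Lambda=1$.

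**Theorem 5.** *In the voting environment, $\sum_t\operatorname{Var}(G_t-B_t)$ is*

1. *at least $(T+1)/8$ if each $B_t$ is the prior value function or the posterior value function of an equivalent POMDP;*
2. *at least $\sqrt T/6$ if each $B_t$ is action-independent;*
3. *at most $12$ if $B_t=u_t^*$.*

*The same statements hold for the variance of the full gradient estimator, with $1/4$ subtracted from the lower bounds. After an arbitrarily small perturbation of the reward, the bound in part 2 also holds for the posterior value function of the rank.*

*Proof.* Given in Appendix E. □

By part 1, a horizon-free bound requires hindsight variables beyond the hidden states of equivalent POMDPs. By the last statement, taking the posterior mean of the quantile baseline does not suffice either.

| Baseline | Worst case of $\sum_t\operatorname{Var}(G_t-B_t)$ |
|---|---|
| Prior value function | $\Theta(T)$ |
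| Posterior value function of the best equivalent POMDP | $\Theta(T)$ |
| Best action-independent baseline (the quantile baseline) | $\Theta(\sqrt T)$ |
| Isotonic posterior value function | $\Theta(1)$ |

*Table 1. Rates for horizon $T$ and $\Delta=1$. The remaining bounds are proved in Appendix E.*

### 4.2. Sharpness and Deterministic Models

Nota et al. recommend attributing as much randomness as possible to the hidden state. Call a hindsight model *deterministic* if $(H_t,Z,A_t)$ determines $G_t$.

**Proposition 1.** *The following statements hold already for problems with one decision and two actions.*

1. *The lower bound $C_t+L_t$ can be attained with $L_t>0$, and the constant 4 in Theorem 2 cannot be lowered.*
2. *There is a problem in which no deterministic model minimizes $\operatorname{Var}(G_t-u)$.*
3. *The posterior value function of an equivalent POMDP can exceed the prior value function in gradient variance by an arbitrarily large factor.*

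*Proof.* Given in Appendix F. □

Corollary 1 and Theorem 4 exclude the failure in part 3 for $u^*$ and $u^\circ$.

## 5. Computing Hindsight Models

Although Theorem 2 uses a fixed point, no fixed point has to be computed to approach its variance. Suppose that, given $h$, the return takes finitely many values in an interval of length $\Delta$. Split this interval into $K$ equal parts with midpoints $x_1,\dots,x_K$.

Let $\mu(a,g)=\Pr(A=a,G=g)$ and $\|X\|_\omega^2=\mathbb E[\omega_AX^2]$. The weights are $\omega_a=1$ for the advantage estimator, or the squared norm of the score of $a$ for the gradient. Over probability vectors $q(\cdot\mid a,g)$ and $\lambda$ on $\{1,\dots,K\}$, solve

$$
\begin{aligned}
\text{minimize}\quad&\sum_{a,g}\mu(a,g)\,\omega_a\Big(g-\sum_kq(k\mid a,g)x_k\Big)^2\\
\text{subject to}\quad&\sum_g\mu(a,g)\,q(k\mid a,g)=\pi_a\lambda_k&&\text{for all }a,k,\\
&\Big|\sum_{a,g}\mu(a,g)\,q(k\mid a,g)(g-x_k)\Big|\le\frac{\lambda_k\Delta}{2K}&&\text{for all }k.
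\end{aligned}
\tag{4}
$$

This is a convex quadratic program, of size polynomial in $K$ and the number of pairs $(a,g)$.

**Theorem 6.** *Every feasible $q$ is an exact hindsight model with at most $K$ hidden values. The posterior value function $\hat u$ of a minimizer satisfies, for every posterior value function $u$,*
$$\|G-\hat u\|_\omega\le\|G-u\|_\omega+\frac\Delta K\|1\|_\omega .$$

*Proof.* Given in Appendix D. □

For horizon $T$, take unit weights and $K=\lceil\sqrt T\rceil$. Theorem 3 and the triangle inequality then bound the summed variance by $(4\sqrt{\ln2}+1)^2\Delta^2\le19\Delta^2$. Given $q$, the latent values are $q$-weighted averages of returns. Replacing them by any fixed estimates causes no bias, because every function of $(H_t,Z)$ is action-independent.

## 6. Discussion and Future Work

Like those of Nota et al., our guarantees assume an exact hindsight model. Ours depends on the policy and the timestep, and it is built from the conditional return distributions, which are also the input to quantile credit assignment. An agent that knows these distributions exactly could use the true advantage in place of the sampled return. Our theorems therefore describe what hindsight value functions can achieve as baselines. They are not sample complexity bounds for unknown environments, and we do not analyze how to learn the model.

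There is some protection against model error. If $u^*$ is built from estimated distributions, it extends to a 1-Lipschitz function of the return. Its true conditional mean after each action then differs from a common value by at most the Wasserstein-1 error of the estimate for that action.

For the full gradient, $\Lambda$ can grow with the horizon when parameters are shared across timesteps. Appendix E shows that no posterior value function avoids this factor in general. It also shows that $\mathcal E$ cannot be replaced by a multiple of $\operatorname{Var}(G_0)$.

## 7. Related Work

The closest works are Nota et al. (2021) and Mesnard et al. (2021; 2023). They introduce the baselines studied here and prove unbiasedness and comparisons with standard value functions. Conditional independence from the action also underlies input-dependent baselines (Mao et al., 2019), hindsight value functions (Guo et al., 2021), and recent privileged critics (Venkatraman et al., 2026; Manvi et al., 2026). The lower bound $W_t$ applies whenever that condition holds.

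Kim et al. (2026) note that causal models consistent with one MDP give counterfactual gradient estimators with the same mean but possibly different variances. Lorberbom et al. (2021) learn causal mechanisms that reduce the variance of counterfactual effects.

Other methods use a critic to correct the estimator (Cheng et al., 2019; Huang & Jiang, 2020; Pan et al., 2026), or reweight rewards by hindsight probabilities (Harutyunyan et al., 2019; Meulemans et al., 2023). These are not baselines of the form (1), and our lower bounds do not concern them. For instance, with exact critics, the estimator of Huang and Jiang has zero variance in deterministic environments, although it retains reward noise multiplied by the cumulative score.

Our proofs borrow several ideas. The optimality of $w$ under an independence constraint is known from fair regression (Chzhen et al., 2020; Le Gouic et al., 2020). The convex-order bound on latent values in Appendix A appears in the work of Strack and Yang (2024) on privacy. Alfonsi et al. (2020) give the isotonic formula for projection in the convex order. The matrix in Lemma 2 is a discrete version of the martingale couplings of Jourdain and Margheriti (2020). Summing information gains by the chain rule is a familiar device (e.g., Russo & Van Roy, 2016). What we add is control of the coupling when it is run backward, the fixed point that makes its target a true value function, and the resulting variance bounds.

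## 8. Conclusions

We characterized, within sharp constants, the least noise that a posterior value function can leave in an advantage estimator. We constructed unbiased posterior value functions whose summed variance is bounded independently of the horizon, and showed that equivalent POMDPs and action-independent baselines cannot achieve this. The best hindsight models may have to be stochastic, and convex programming approximates them.

## References

Alfonsi, A., Corbetta, J., and Jourdain, B. Sampling of probability measures in the convex order by Wasserstein projection. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020. arXiv:1709.05287.

Barlow, R. E., Bartholomew, D. J., Bremner, J. M., and Brunk, H. D. *Statistical Inference under Order Restrictions*. Wiley, 1972.

Cheng, C.-A., Yan, X., and Boots, B. Trajectory-wise control variates for variance reduction in policy gradient methods. *CoRL*, 2019.

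Chzhen, E., Denis, C., Hebiri, M., Oneto, L., and Pontil, M. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.

Guo, J., et al. Hindsight value function for variance reduction in stochastic dynamic environment. arXiv:2107.12216, 2021.

Harutyunyan, A., et al. Hindsight credit assignment. *NeurIPS*, 2019.

Huang, J. and Jiang, N. From importance sampling to doubly robust policy gradient. *ICML*, 2020.

Jourdain, B. and Margheriti, W. A new family of one dimensional martingale couplings. *Electron. J. Probab.*, 2020. arXiv:1808.01390.

Kim, J., et al. Look back: Reinforcement learning with counterfactual world models. arXiv:2611.29259, 2026.

Le Gouic, T., Loubes, J.-M., and Rigollet, P. Projection to fairness in statistical learning. arXiv:2005.11720, 2020.

Lorberbom, G., Johnson, D. D., Maddison, C. J., Tarlow, D., and Hazan, T. Learning generalized Gumbel-max causal mechanisms. *NeurIPS*, 2021.

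Manvi, R., Hong, J., Frans, K., and Levine, S. Token-level credit assignment via in-context value learning. arXiv:2611.35388, 2026.

Mao, H., Venkatakrishnan, S. B., Schwarzkopf, M., and Alizadeh, M. Variance reduction for reinforcement learning in input-driven environments. *ICLR*, 2019.

Mesnard, T., et al. Counterfactual credit assignment in model-free reinforcement learning. *ICML*, 2021. Extended version: arXiv:2011.09464.

Mesnard, T., et al. Quantile credit assignment. *ICML*, 2023.

Meulemans, A., Schug, S., Kobayashi, S., Daw, N. D., and Wayne, G. Would I have gotten that reward? Long-term credit assignment by counterfactual contribution analysis. *NeurIPS*, 2023.

Natile, L. and Savaré, G. A Wasserstein approach to the one-dimensional sticky particle system. *SIAM J. Math. Anal.*, 2009.

Nota, C., da Silva, B. C., and Thomas, P. S. Posterior value functions: Hindsight baselines for policy gradient methods. *ICML*, 2021.

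Pan, H.-R., Draye, F., and Schölkopf, B. ABC: Advantage-based control variates for reinforcement learning with verifiable rewards. arXiv:2609.36058, 2026.

Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

Shaked, M. and Shanthikumar, J. G. *Stochastic Orders*. Springer, 2007.

Strack, P. and Yang, K. H. Privacy-preserving signals. *Econometrica*, 2024.

Sutton, R. S., McAllester, D. A., Singh, S. P., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

Venkatraman, S., Dinot, M., and Aitchison, L. Le Critique: Privileged value functions for LLM reinforcement learning. arXiv:2608.16739, 2026.

# Supplemental Material

Unless a time index is shown, we condition on a fixed $h$ as in Section 2.3. There are countably many partial histories, so hindsight models defined separately for each $h$ combine into one model for time $t$.

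## A. Proof of Theorem 1

Let $V$ be a latent value, with quantile function $\nu$ and posterior value function $u$. Draw a randomized rank $U'$ of $V$ using fresh randomness. Then $U'$ is uniform and independent of $A$, and $\mathbb E[G\mid U']=V=\nu(U')$. For $\varphi\in\mathcal M$, (F2) gives

$$\langle\varphi,\nu\rangle=\mathbb E[\varphi(U')G]=\sum_a\pi_a\mathbb E[\varphi(U')G\mid A=a]\le\langle\varphi,w\rangle .$$

The rank $U$ of $G$ also uses fresh randomness, so $\mathbb E[V\mid H,U]=u$. Given $A=a$, the quantile function of $V$ is still $\nu$. Hence

$$\mathbb E[\varphi(U)u\mid A=a]=\mathbb E[\varphi(U)V\mid A=a]\le\langle\varphi,\nu\rangle\le\langle\varphi,w\rangle .$$

Let $\rho_a$ be the quantile function of $G-u$ given $A=a$. Using (F2) once more,

$$\langle\varphi,\rho_a\rangle\ge\mathbb E[\varphi(U)(G-u)\mid A=a]\ge\langle\varphi,y_a-w\rangle .$$

Thus $y_a-w\preceq\rho_a$, and (F1) gives $\ell_a\preceq\rho_a$. By (F3), $\|\rho_a\|^2\ge\|\ell_a\|^2=\alpha_a^2+\|\ell_a-\alpha_a\|^2$. Averaging over $a$ and $h$ proves the first claim.

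An action-independent baseline $B$ has the same quantile function $\beta$ after every action. By (F2),

$$\mathbb E(G-B)^2\ge\sum_a\pi_a\|y_a-\beta\|^2=\sum_a\pi_a\|y_a-w\|^2+\|w-\beta\|^2 .$$

Average over $h$, and apply the result to $B+\mathbb E[G_t-B]$ to bound the variance. For $B=w(U)$, the residual is $(y_A-w)(U)$, which gives equality. □

## B. Proof of Theorem 2

Let $y=(y_a)$ be any family in $\mathcal M$. Call a family $b=(b_a)$ in $L^2(0,1)$ *realizable for $y$* if some square-integrable $V$, defined jointly with $(A,U)$, satisfies

$$V\text{ is independent of }A,\qquad\mathbb E[y_A(U)\mid V]=V,\qquad\mathbb E[V\mid A,U]=b_A(U).\tag{5}$$

Jensen's inequality then gives

$$\sum_a\pi_a\|b_a\|^2\le\mathbb EV^2\le\sum_a\pi_a\|y_a\|^2 .\tag{6}$$

**Lemma 1.**

1. *If $b$ is realizable for the true quantile functions, then $\mathbb E[b_A(U)\mid H]$ is a posterior value function.*
2. *If $u$ is a posterior value function, then $b_A(U)=\mathbb E[u\mid A,U]$ defines a family realizable for the true quantile functions.*
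3. *If $b^n$ is realizable for $y^n$, with $y^n\to y$ in norm and $b^n\to b$ weakly, then $b$ is realizable for $y$.*

*Proof.* For part 1, given $(H,U)$, draw $Z$ from the conditional law of $V$ given $(A,U)$. Then $Z$ is independent of $A$, $\mathbb E[G\mid Z]=Z$, and $\mathbb E[Z\mid H,U]=b_A(U)$.

For part 2, take $V$ to be the latent value and use $\mathbb E[V\mid H,U]=u$.

For part 3, let $V_n$ realize $b^n$. By (6), these variables are bounded in $L^2$, and so are tight and uniformly integrable. Along a subsequence, $(A,U,V_n)$ converges in law to some $(A,U,V)$, with $V$ square-integrable and independent of $A$. For bounded continuous $g$,

$$\mathbb E[g(U)V_n\mid A=a]=\langle g,b_a^n\rangle,\qquad\mathbb E\big[g(V_n)\big(y_A^n(U)-V_n\big)\big]=0 .$$

Uniform integrability lets us pass to the limit in the terms containing $V_n$ as a factor. For the remaining term, approximate each $y_a$ in $L^1$ by a bounded continuous function. The resulting error is uniformly small for large $n$, because $y^n\to y$ and the law of $(A,U)$ is fixed. The limiting identities give (5). □

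Identify vectors in $\mathbb R^n$ with step functions on $n$ equal cells of $(0,1)$. By (F1), $\Pi$ preserves this space. Let $\mathcal D$ be the set of symmetric doubly stochastic $n\times n$ matrices. The next lemma averages $\nu$ into $b$ in such a way that a second averaging loses no more spread than the first.

**Lemma 2.** *Let $b,\nu,r\in\mathbb R^n$ be nondecreasing, with $b\preceq\nu$ and $\langle r,\nu-b\rangle=0$. Then some $D\in\mathcal D$ satisfies*
$$D\nu=b,\qquad Dr=r,\qquad b-Db\preceq\nu-b .\tag{7}$$

*Proof.* The vector $e=b-\nu$ has nonnegative partial sums and total zero. Scan it from left to right, matching each negative entry against the unused parts of earlier positive entries. This produces weights $m_{jk}>0$ on a set of pairs $j<k$ with $e_j>0>e_k$. The weights of the pairs containing any index $i$ sum to $|e_i|$.

Let $d_{jk}$ be the $k$th coordinate vector minus the $j$th. Then

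$$\nu-b=\sum m_{jk}d_{jk},\qquad 0\preceq d_{jk}.$$

Every pair satisfies $\nu_j<b_j\le b_k<\nu_k$, and so $\nu_k-\nu_j\ge\max\{|e_j|,|e_k|\}$. Define

$$D=I-\sum\frac{m_{jk}}{\nu_k-\nu_j}\,d_{jk}d_{jk}^\top .$$

This matrix is symmetric and its rows sum to one. Its off-diagonal entries are nonnegative and sum to at most one in each row. Thus $D\in\mathcal D$, and $D\nu=\nu-\sum m_{jk}d_{jk}=b$.

The orthogonality assumption says that $\sum m_{jk}(r_k-r_j)=0$. All terms are nonnegative, so $r_j=r_k$ for every pair and $Dr=r$. Finally,

$$b-Db=\sum m_{jk}\frac{b_k-b_j}{\nu_k-\nu_j}\,d_{jk}\preceq\sum m_{jk}d_{jk},$$

because every ratio lies in $[0,1]$. □

Write $\bar\ell=\sum_a\pi_a\ell_a$.

**Lemma 3.** *For every $y$ there is a realizable $b$ such that each $b_a$ and each $r_a=y_a-b_a$ is nondecreasing, and*
$$r_a\preceq\ell_a+\bar\ell,\qquad\sum_a\pi_a\|r_a\|^2\le\sum_a\pi_a\|y_a-w\|^2 .\tag{8}$$

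*Proof.* In Steps 1–5, assume that $y_a\in\mathbb R^n$.

*Step 1: residuals for a candidate latent value.* For a nondecreasing $\nu\in\mathbb R^n$, put

$$r_a=\Pi(y_a-\nu),\qquad b_a=y_a-r_a .\tag{9}$$

Since $b_a-\nu=(y_a-\nu)-\Pi(y_a-\nu)$, (F1) gives $b_a\preceq\nu$ and $\langle r_a,\nu-b_a\rangle=0$.

A greatest convex minorant touches the original function at its corners. Thus, for any $x\in\mathbb R^n$:

(∗) The partial sums of $x-\Pi x$ are nonnegative. They vanish at $n$ and at every $k$ with $(\Pi x)(k)<(\Pi x)(k+1)$.

If $r_a(k)=r_a(k+1)$, then $b_a(k)\le b_a(k+1)$ because $y_a$ is nondecreasing. Otherwise, (∗) gives $b_a(k)\le\nu(k)\le\nu(k+1)\le b_a(k+1)$. So $b_a$ is nondecreasing, and Lemma 2 applies to $(b_a,\nu,r_a)$.

*Step 2: the fixed point.* Given a family $(D_a)$ in $\mathcal D$, set

$$f=\sum_a\pi_aD_ay_a,\qquad\nu=\Pi f,$$

and define $r_a,b_a$ by (9). All these vectors depend continuously on $(D_a)$.

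Associate with $(D_a)$ the set of families $(D_a')$ in $\mathcal D$ such that each $D_a'$ satisfies (7) for $(b_a,\nu,r_a)$. This set is nonempty by Step 1. It is convex because (7) consists of affine equalities and inequalities in the matrix. The correspondence has a closed graph and a compact convex domain, so Kakutani's theorem gives a fixed point. From now on, $(D_a)$ is that fixed point.

*Step 3: realizability.* Let $i$ be the index of the cell containing $U$. Draw an index $j$ from row $i$ of $D_A$, and put $V=\nu(j)$. Double stochasticity makes $j$ uniform and independent of $A$. Also,

$$\mathbb E[V\mid A,U]=(D_A\nu)(i)=b_A(U).$$

By symmetry of the matrices, $\mathbb E[y_A(U)\mid j]=f(j)$. By (∗), $\nu=\Pi f$ equals the average of $f$ on each level set of $\nu$. Hence $\mathbb E[y_A(U)\mid V]=V$, which proves (5).

*Step 4: the first inequality in (8).* Put $\bar r=\sum_a\pi_ar_a$. Since $D_ar_a=r_a$, (7) gives

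$$w-f=\sum_a\pi_a(b_a-D_ab_a)\preceq\sum_a\pi_a(\nu-b_a)=\nu-w+\bar r .\tag{10}$$

We have $f\preceq\nu$, so $w-\nu\preceq w-f$. Together with (10), this yields $w-\nu\preceq\bar r/2$. Therefore

$$y_a-\nu=(y_a-w)+(w-\nu)\preceq\ell_a+\bar r/2 .$$

The right side is nondecreasing, so (F1) gives $r_a\preceq\ell_a+\bar r/2$. Averaging over $a$ gives $\bar r/2\preceq\bar\ell$. Hence $r_a\preceq\ell_a+\bar\ell$.

*Step 5: the second inequality in (8).* The definition of $w$ and the orthogonality in Step 1 give

$$\sum_a\pi_a\|y_a-w\|^2+\|w-\nu\|^2=\sum_a\pi_a\|y_a-\nu\|^2=\sum_a\pi_a\|r_a\|^2+\sum_a\pi_a\|\nu-b_a\|^2 .$$

Now $\Pi w=w$, and $w-f=\sum_a\pi_aD_a(\nu-b_a)$ by (7) and (10). Both $\Pi$ and the $D_a$ are nonexpansive, so

$$\|w-\nu\|^2\le\|w-f\|^2\le\sum_a\pi_a\|\nu-b_a\|^2 .$$

The last two displays prove the claim.

*Step 6: general $y$.* Let $y_a^n$ be the cell averages of $y_a$ over $n$ equal cells. Then $y_a^n\to y_a$ in norm, and so $w^n\to w$ and $\ell_a^n\to\ell_a$ in norm. The families $b^n$ constructed above are bounded by (6), so a subsequence converges weakly to some $b$. By Lemma 1, $b$ is realizable. Membership in $\mathcal M$ and the relation $\preceq$ are preserved by weak limits, and the norm is weakly lower semicontinuous. All the conclusions therefore pass to the limit. □

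*Proof of Theorem 2.* Apply Lemma 3 to the true quantile functions, and take left-continuous versions. The functions $b_a$ and $r_a$ are nondecreasing and sum to $y_a$. Thus $b_a$ is a nondecreasing 1-Lipschitz function of $y_a$. In particular, $b_A(U)$ is a function of $(A,G)$. By Lemma 1, $u^*=b_A(U)$ is a posterior value function, and $G-u^*=r_A(U)$.

The bound $W_t$ is the second inequality in (8). The first inequality and (F3) give

$$\sum_a\pi_a\|r_a\|^2\le\sum_a\pi_a\|\ell_a+\bar\ell\|^2=\sum_a\pi_a\|\ell_a\|^2+3\|\bar\ell\|^2 .$$

Since $\sum_a\pi_a\alpha_a=0$, Jensen's inequality gives $\|\bar\ell\|^2\le\sum_a\pi_a\|\ell_a-\alpha_a\|^2$. Averaging over $h$ proves the bound $C_t+4L_t$.

Finally, $b_a-v(h)$ is nondecreasing and has mean zero by (2), so $0\preceq b_a-v(h)$. Hence $r_a\preceq y_a-v(h)$, and (F3) gives the claim about the convex order. □

## C. Proof of Theorem 3

Let $s_a(x)=\Pr(G_0>x\mid H_t=h,A_t=a)$. Given $h$, the returns $G_0$ and $G_t$ differ by a constant, which cancels in differences of quantile functions. For $\varphi\in\mathcal M$, Fubini's theorem therefore gives

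$$\langle\varphi,y_a-y_{a'}\rangle=\int_{\mathbb R}\int_{s_{a'}(x)}^{s_a(x)}\varphi(1-s)\,ds\,dx .$$

If $\|\varphi\|\le1$, monotonicity forces $-(1-s)^{-1/2}\le\varphi(1-s)\le s^{-1/2}$. The inner integral is then at most $\gamma(s_a(x),s_{a'}(x))$, where

$$\gamma(s,s')=2\big(\sqrt s-\sqrt{s'}\big)_++2\big(\sqrt{1-s}-\sqrt{1-s'}\big)_+ .$$

Since $y_a-w=\sum_{a'}\pi_{a'}(y_a-y_{a'})$, (F1) gives

$$\|\ell_a\|\le\int_{\mathbb R}\sum_{a'}\pi_{a'}\gamma\big(s_a(x),s_{a'}(x)\big)\,dx .\tag{11}$$

Fix $x$ and put $\bar s=\sum_a\pi_as_a$. At most one of the two terms of $\gamma$ is nonzero. Also, $\mathbb E(X-X')_+^2=\operatorname{Var}(X)$ for independent copies $X,X'$. Thus

$$
\begin{aligned}
\sum_{a,a'}\pi_a\pi_{a'}\gamma(s_a,s_{a'})^2
&=4\operatorname{Var}\big(\sqrt{s_A}\big)+4\operatorname{Var}\big(\sqrt{1-s_A}\big)\\
&\le4\sum_a\pi_a\Big[\big(\sqrt{s_a}-\sqrt{\bar s}\big)^2+\big(\sqrt{1-s_a}-\sqrt{1-\bar s}\big)^2\Big]\\
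&\le4\Big(\eta(\bar s)-\sum_a\pi_a\eta(s_a)\Big).
\end{aligned}
\tag{12}
$$

The last step applies $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\mathrm{KL}(p\,\|\,q)$ to Bernoulli laws. The average of these divergences is the displayed difference of entropies.

Let $X_t(x)$ be the integrand of (11) evaluated at $(H_t,A_t)$, and let $\eta_t(x)=\mathbb E\,\eta(\Pr(G_0>x\mid H_t))$. The history $H_{t+1}$ determines $(H_t,A_t)$, and $\eta$ is concave. Jensen's inequality and (12) therefore give

$$\mathbb E X_t(x)^2\le4\big(\eta_t(x)-\eta_{t+1}(x)\big).$$

This telescopes to $\sum_t\mathbb EX_t(x)^2\le4\eta(\Pr(G_0>x))$. By (11) and Minkowski's integral inequality,

$$\Big(\sum_t(C_t+L_t)\Big)^{1/2}\le\int_{\mathbb R}\Big(\sum_t\mathbb EX_t(x)^2\Big)^{1/2}dx\le2\sqrt{\mathcal E}.$$

Theorem 2 now gives $\sum_t\operatorname{Var}(G_t-u_t^*)\le4\sum_t(C_t+L_t)\le16\mathcal E$. For bounded returns, use $16\ln2<12$. □

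## D. Proofs of Theorems 4 and 6

*Proof of Theorem 4.* At $h$, let $\omega_a$ be the squared norm of the score of $a$, and put

$$\Phi(b)=\sum_a\pi_a\omega_a\|y_a-b_a\|^2 .$$

The realizable families form a nonempty set that is bounded by (6) and weakly sequentially closed by Lemma 1. Since $\Phi$ is weakly lower semicontinuous, it has a minimizer $b^\circ$ on this set. Let $u^\circ=\mathbb E[b_A^\circ(U)\mid H]$, which is a posterior value function by Lemma 1.

Let $u$ be any posterior value function, and let $b$ be the family given by part 2 of Lemma 1. Two applications of Jensen's inequality give

$$\|G-u^\circ\|_\omega^2\le\Phi(b^\circ)\le\Phi(b)\le\|G-u\|_\omega^2 .$$

Average over $h$. By (2), the two gradient estimators have the same mean, so part 2 of the theorem holds for posterior value functions. It extends to latent values by (3). Part 3 follows by comparing with $u_t^*$ and using Theorem 3.

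Part 1 follows from (2). The sum and expectation may be exchanged because $\sum_t\mathbb E|u_t^\circ|\le\sum_t\mathbb E|G_t|<\infty$ under our assumptions. □

*Proof of Theorem 6.* Given a feasible $q$, draw $Z$ from $q(\cdot\mid A,G)$. The first constraint of (4) makes $Z$ independent of $A$. The second says that its latent value is within $\Delta/(2K)$ of $x_Z$. Its posterior value function is therefore within $\Delta/(2K)$ of $\sum_kq(k\mid A,G)x_k$.

Conversely, let $u$ be a posterior value function with latent value $V$. Let $\kappa$ be the index of the subinterval containing $V$. Put $q(k\mid a,g)=\Pr(\kappa=k\mid A=a,G=g)$ and $\lambda_k=\Pr(\kappa=k)$. This choice is feasible, since $V$ is independent of $A$ and $\mathbb E[G\mid V]=V$.

For this choice, $\sum_kq(k\mid A,G)x_k$ is within $\Delta/(2K)$ of $\mathbb E[V\mid A,G]=\mathbb E[u\mid A,G]$. By Jensen's inequality, the square root of the optimal value of (4) is therefore at most $\|G-u\|_\omega+\Delta\|1\|_\omega/(2K)$. Combining this with the first paragraph proves the theorem. □

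## E. Proof of Theorem 5 and Related Bounds

In the voting environment, $G_t=G_0$ for $t<T$, and $\operatorname{Var}(G_0)=1/4$.

*Part 1.* In an equivalent POMDP, the remaining votes are independent and fair given the current state. Together with the observed tally, they determine the return. The state value function and its posterior mean therefore both equal $v(H_t)$.

Expand $G_0$ in the orthonormal products $\prod_{j\in I}A_j$. By symmetry, the coefficients depend only on $|I|$. Conditioning on $H_t$ retains a fraction $\binom tk/\binom Tk\le t/T$ of the terms of each degree $k\ge1$. Hence $\operatorname{Var}(G_t-v(H_t))\ge(1-t/T)/4$. Summing over $t=0,\dots,T-1$ gives $(T+1)/8$.

*Part 2.* Let $p_\pm$ be the success probabilities after the two possible votes at $h$. Then $\sum_a\pi_a\|y_a-w\|^2=(p_+-p_-)/4$. Thus $W_t=\tau/4$, where

$$\tau=2^{-(T-1)}\binom{T-1}{(T-1)/2}\ge\frac1{\sqrt{2T}}$$

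is the probability that the other votes tie. Theorem 1 gives the lower bound $\sqrt T/(4\sqrt2)>\sqrt T/6$.

*Part 3* is an instance of Theorem 3.

*The full estimator.* Its $t$th coordinate is $(G_t-B_t)A_t$, so its variance is

$$\sum_t\mathbb E(G_t-B_t)^2-\sum_t\big(\mathbb E[G_0A_t]\big)^2 .$$

The last sum lies in $[0,1/4]$ by Bessel's inequality.

*The perturbation.* Replace the final reward by $(1-\varepsilon)G_0+\varepsilon\xi$, where $\varepsilon<1/2$ and $\xi$ is independent and uniform on $\{1/N,\dots,1\}$. The new rank $U$ is also a rank for the old return. The return and the function $w$ each change by at most $\varepsilon$.

The history now locates $U$ within an interval of length at most $1/N$, and the old $w$ has at most two jumps. Outside an event of probability at most $2/N$, the new posterior value function of the rank is therefore within $\varepsilon$ of the old $w(U)$. All these variables are bounded, so the summed variance tends to $\sum_tW_t>\sqrt T/6$ as $\varepsilon\to0$ and $N\to\infty$. □

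**The remaining bounds in Table 1.** Every posterior value function satisfies $\operatorname{Var}(G_t-u)\le\operatorname{Var}(G_t-v(H_t))\le\Delta^2/4$, which gives the $O(T)$ bounds. For the quantile baseline,

$$\sum_a\pi_a\|y_a-w\|^2=\frac12\sum_{a,a'}\pi_a\pi_{a'}\|y_a-y_{a'}\|^2\le\Delta\int_{\mathbb R}\sum_a\pi_a|s_a(x)-\bar s(x)|\,dx .$$

For fixed $x$, the variables $s_{A_t}(x)-\bar s(x)$ are among the increments of a martingale with values in $[0,1]$. Their second moments sum to at most $1/4$. The Cauchy–Schwarz inequality then gives $\sum_{t<T}W_t\le\Delta^2\sqrt T/2$. For the $\Omega(1)$ bound, let a fair first action determine a binary return, so that $C_0=1/4$.

**The factor $\Lambda$ is necessary.** Give all votes one shared parameter, so that $\psi_t=A_t$ and $\Lambda=T$. Let an initially observed fair coin decide whether a positive or a negative tally is rewarded. For any posterior value functions, (2) shows that the mean of the full estimator given the coin is $\pm T\tau/2$. Its variance is therefore at least $T^2\tau^2/4\ge\Lambda/8$.

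**The quantity $\mathcal E$ cannot be replaced by $\operatorname{Var}(G_0)$.** Reward the agent only if all $T$ votes are $+1$, so that $\operatorname{Var}(G_0)\le2^{-T}$. After $t$ positive votes, $y_-=0$ and $\ell_+=y_+/2$, with $\|y_+\|^2=2^{-(T-t-1)}$. Hence $C_t+L_t\ge2^{-T}/4$. By Theorem 1, every choice of posterior value functions has summed variance at least $T\operatorname{Var}(G_0)/4$.

## F. Proof of Proposition 1

Let action 0 have probability $1-\varepsilon$ and pay $\pm1$. Let action 1 have probability $\varepsilon$ and pay $\pm\sigma$, where $0\le\sigma<1$. Both signs are fair. Then $C_0=0$, $\ell_1=0$, and

$$L_0=(1-\varepsilon)\varepsilon^2(1-\sigma)^2 .$$

*Part 1.* If $\sigma=0$, let $Z$ be a fair sign that equals the reward under action 0 and is unobserved under action 1. The residual is $\varepsilon Z$ under action 0 and zero under action 1. Its variance is $L_0$.

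If $\sigma>0$, let $\xi$ be the sign of $G$. For any hindsight variable, put $m_a=\mathbb E[\xi V\mid A=a]=\mathbb E[\xi u\mid A=a]$. Set $x=1-m_0$ and $z=m_1-\sigma$. By Jensen's inequality,

$$\operatorname{Var}(G-u)\ge(1-\varepsilon)x^2+\varepsilon z^2 .\tag{13}$$

Since $V$ is independent of $A$,

$$m_0^2\le\mathbb EV^2=\mathbb E[VG]=(1-\varepsilon)m_0+\varepsilon\sigma m_1 .$$

Substituting $x$ and $z$ and dropping the term $x^2$ gives $\varepsilon(1-\sigma^2)\le(1+\varepsilon)x+\varepsilon\sigma z$. By the Cauchy–Schwarz inequality and (13),

$$\frac{\operatorname{Var}(G-u)}{L_0}\ge\frac{(1+\sigma)^2}{(1+\varepsilon)^2+\varepsilon(1-\varepsilon)\sigma^2}.$$

The right side tends to 4 as $\varepsilon\to0$ and $\sigma\to1$.

*Part 2.* Take $\varepsilon=\sigma=1/2$. In a deterministic model, the rewards $Y_0,Y_1$ of the two actions are functions of $Z$, and $V=(Y_0+Y_1)/2$. If their correlation is $c$, then $m_0=(2+c)/4$ and $m_1=(1+2c)/4$. By (13),

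$$\operatorname{Var}(G-u)\ge\frac{5c^2-8c+5}{32}\ge\frac9{160}=0.05625 .$$

Instead, let $Z$ be a fair sign. Let action 0 pay $Z$, and let action 1 pay $Z/2$ with probability $0.9$ and $-Z/2$ otherwise. Then $V=0.7Z$. The posterior value function is $0.7\xi$ after action 0 and $0.56\xi$ after action 1, which gives variance $0.0468$.

*Part 3.* Take $\sigma=0$. Let the hidden state be a fair sign $Z$ that equals the reward under action 0 and is displayed at the end under either action. Then $u=(1-\varepsilon)Z$. A logistic policy has score $A-\varepsilon$, and the true gradient is zero. The gradient variance is at least $\varepsilon(1-\varepsilon)^4$ with $u$, and it equals $\varepsilon^2(1-\varepsilon)$ with the prior value function. The ratio is unbounded as $\varepsilon\to0$. □
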